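# Moment Dual Dynamic Programming with Implicit Cuts: Polylogarithmic Iteration Count and Relaxation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moment Dual Dynamic Programming (Moment DDP) algorithm of Hohmann, Warrington and Lygeros bounds the optimal cost of a polynomial control problem by solving single-stage moment and sum-of-squares programs. Its convergence theorem gives no iteration count, and guarantees only the value of a relaxation. We strengthen this result in two ways, for a variant whose cuts are polynomial inequalities in the state and the cost-to-go jointly. First, for any horizon, the variant comes within $\epsilon$ of the true optimal cost in $O(\log^{2n+4}(1/\epsilon))$ iterations, where $n$ is the state dimension. Earlier bounds for nonconvex DDP are of order $\epsilon^{-n}$. Second, a relaxation order polylogarithmic in $1/\epsilon$ suffices, whereas the original algorithm can need order $1/\epsilon$. No convexity, constraint qualification or Lipschitz continuity is assumed. Convergence holds for every initial distribution. The rates hold if that distribution has finite support or a bounded density, or if the value function is continuous. The exponents depend only on the dimensions of one stage, while the constants depend on the problem.

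## 1. Introduction

Dual Dynamic Programming (DDP) (Pereira and Pinto, 1991) solves a multi-stage problem one stage at a time, using simulated trajectories to decide where lower bounds on the cost-to-go should be improved. Its complexity is now well studied. Lan (2022) gave iteration bounds for convex problems. For nonconvex problems with $n$ states and horizon $T$, Zhang and Sun (2022) proved a bound of order $(T/\epsilon)^n$, assuming an exact penalty reformulation and a global solver for each stage. They also showed that the exponent $n$ is sharp for their problem class. For Lipschitz cuts and random sampling, Leclère (2026) bounded the expected number of iterations with gap above $T\epsilon$ by $O(T\epsilon^{-(n+1)})$.

When the data are polynomial, the global solver can be replaced by semidefinite programs (SDPs). This is the Moment DDP algorithm of Hohmann et al. (2018), which also admits a distribution of initial states. Their Theorem 2 states that, at relaxation order $k$, the algorithm meets any positive tolerance in finitely many iterations, and that its lower bound tends to a limit in $[\rho_k^*,\rho^*]$. Here $\rho^*$ is the optimal cost and $\rho_k^*$ is the value of its moment relaxation. The theorem is stated for $T=2$, with an induction sketched for longer horizons. Neither the number of iterations nor the remaining gap is estimated.

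Rates in $k$ are known for related sum-of-squares (SOS) hierarchies, but they are polynomial at best. See Korda et al. (2017) and Schlosser et al. (2024) for continuous-time control. Even for a single stage, Blomenhofer et al. (2026) have announced that the worst-case error of the standard hierarchy is $\Theta((\log k)^4/k^2)$.

In this paper we show that polynomial data permit an exponential improvement in both the iteration count and the order. Cuts $y\ge V(x)$ on the cost-to-go $y$ are replaced by *implicit* cuts $P(x,y)\ge0$. Each stage keeps one candidate cut, corrects it by an ellipsoid step whenever it misclassifies a point, and certifies it by an SOS program. Our contributions are as follows:

- We prove that, for every horizon, $O(\log^{2n+4}(1/\epsilon))$ iterations bring the lower bound within $\epsilon$ of $\rho^*$ itself, even for discontinuous value functions (Theorem 1).
- We prove that single-stage SDPs of order polylogarithmic in $1/\epsilon$ suffice. Equivalently, the error at order $k$ is at most $C\exp(-k^{\kappa}/C)$, where $\kappa>0$ depends only on the state and input dimensions.
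- We show that some change to the original algorithm is necessary, since its error can be of order $1/k$ at every iteration. We also show that the error of the new algorithm can be at least $10^{-8k}$ (Section 5).

These are rates for a fixed problem as $\epsilon\to0$. The constants may grow exponentially or faster with $T$, so the results cited above remain preferable for long horizons at modest accuracy. The rates concern stage-wise cut generation. If decomposition is abandoned, quantifier elimination solves any fixed polynomial problem exactly.

Several ideas are borrowed. Treating an epigraph as a reachable set is familiar from Altarovici et al. (2013). Our separating polynomials use the rational functions of Newman (1964), combined as in Beigel et al. (1995). Separation of semialgebraic sets was also studied by Korda et al. (2022). Learning from counterexamples by cutting planes follows Maass and Turán (1994), and Ravanbakhsh and Sankaranarayanan (2018) paired it with an SDP verifier to find Lyapunov functions. Passing counterexamples between stages resembles the model checking method of Bradley (2011). Proving infeasibility by SDP follows Parrilo (2003). The general degree bounds of Lombardi et al. (2020) for such proofs grow too fast with the degree of our cuts, so we prove the estimate we need in the Appendix.

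Section 2 states the problem and shows that accurate implicit cuts of low degree exist. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 gives lower bounds. Section 6 concludes.

### 1.1. Notation and preliminaries

Distances are taken in the maximum norm unless stated otherwise. For a real or complex polynomial $g$, $\|g\|$ is the sum of the moduli of its coefficients. This norm is submultiplicative and bounds $|g|$ on the cube $[-1,1]^p$. For an integer $S\ge2$, $g$ has *size at most $S$* if $\deg g\le S$ and $\|g\|\le2^S$. We write $\mathrm{poly}(S)$ for a bound $S^c$ in which $c$ depends only on the number of variables.

A *system* $\mathcal G$ is a finite list of real polynomial inequalities $g_i(v)\ge0$ on $[-1,1]^p$. It has size at most $S$ if it has at most $S$ members, each of size at most $S$. An *$\eta$-solution* is a point of the cube at which all $g_i\ge-\eta$, and a *solution* is a $0$-solution. The truncated quadratic module $\mathrm Q_k(\mathcal G)$ consists of the polynomials

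$$\sigma_0+\sum_i\sigma_ig_i+\sum_{j=1}^p\sigma_j'(1-v_j^2)$$

in which the multipliers are SOS and each term has degree at most $2k$. The system is *refuted at order $k$* if $-1\in\mathrm Q_k(\mathcal G)$. Testing this is an SDP. A refutation shows that the order-$k$ moment relaxation is infeasible, and in particular that $\mathcal G$ has no solution. Like Hohmann et al., we assume exact arithmetic and exact solution of SDPs.

We use the following known facts.

- **(F1)** Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi=0$ wherever $\psi=0$. Then $|\phi|^a\le C|\psi|$ for some $a,C\ge1$ (Bochnak et al., 1998, Corollary 2.6.7).
- **(F2)** An open semialgebraic set is a finite union of sets, each defined by finitely many strict polynomial inequalities (ibid., Theorem 2.7.2).
- **(F3)** Any $r$ polynomials of degree at most $d$ on $\mathbb R^q$ realize at most $(C_qrd)^q$ sign vectors (Pollack and Roy, 1993).
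- **(F4)** Within a fixed ball, the $r$-neighbourhood of the zero set of a nonzero polynomial has volume $O(r)$ (Wongkew, 1993).
- **(F5)** Halve an ellipsoid in $\mathbb R^D$, $D\ge2$, through its centre, and take the smallest ellipsoid containing one half. The new ellipsoid is given by an explicit formula, and its centre lies in the old one. The Euclidean diameter at most doubles, and the volume is multiplied by at most $e^{-1/(2D+2)}$ (Grötschel et al., 1988, Section 3.1).

Finally, for integers $L,R\ge1$, define Newman's functions

$$\pi(\tau)=\prod_{j=0}^{L}(\tau+2^{-j})^{2R},\qquad \omega(\tau)=\pi(\tau)+\pi(-\tau),\qquad \chi=\pi/\omega .$$

Both $\pi$ and $\omega$ are SOS, $0\le\chi\le1$, and $\chi(\tau)+\chi(-\tau)=1$. Moreover,

$$\omega\ge2^{-RL(L+1)}\ \text{on }\mathbb R,\qquad \chi\ge\tfrac12\ \text{on }[0,\infty),\qquad \chi\le9^{-R}\ \text{on }[-1,-2^{-L}].\tag{1}$$

The first bound holds because $\omega(\tau)\ge\pi(|\tau|)\ge\pi(0)$. For the others, note that $|\tau-2^{-j}|/(\tau+2^{-j})$ is at most $1$ for $\tau\ge0$, and at most $1/3$ for $2^{-j}\le\tau\le2^{1-j}$.

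## 2. Problem statement and background

### 2.1. Finite horizon problem

For states $x\in\mathbb R^n$ and inputs $u\in\mathbb R^m$, let

$$\mathbf C_t=\{(x,u):g_{t,j}(x,u)\ge0\ \forall j\},\qquad \mathbf X_T=\{x:g_{T,j}(x)\ge0\ \forall j\},$$

with finitely many constraints in each case. The value function at stage $t=0,\dots,T$ is

$$V_t^*(x)=\min\Big\{\sum_{\tau=t}^{T-1}l_\tau(x_\tau,u_\tau)+H(x_T):\ x_t=x,\ x_{\tau+1}=f_\tau(x_\tau,u_\tau),\ (x_\tau,u_\tau)\in\mathbf C_\tau,\ x_T\in\mathbf X_T\Big\},$$

with value $+\infty$ if there is no feasible trajectory. The initial state has distribution $\nu_0$.

**Assumption 1.** The functions $l_t,f_t,g_{t,j},H$ are polynomials, and the sets $\mathbf C_t,\mathbf X_T$ are compact.

**Assumption 2.** $V_0^*(x)<\infty$ for $\nu_0$-almost every $x$.

Assumption 2 is weaker than the recourse assumption of Hohmann et al. The quantity to be bounded is

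$$\rho^*=\int V_0^*\,d\nu_0,$$

which their Theorem 1 identifies with the value of their generalized moment problem.

After scaling, we may suppose that $\mathbf C_t$ and $\mathbf X_T$ lie in unit cubes and that $\sum_t\max_{\mathbf C_t}|l_t|+\max_{\mathbf X_T}|H|\le1$. Then $|V_t^*|\le1$ wherever it is finite.

### 2.2. Epigraph formulation

We append to the state a budget $y$ for the remaining cost, and write $s=(x,y)\in\mathbf B:=[-1,1]^{n+1}$. Define

$$\mathbf E_t=\{(x,y)\in\mathbf B:V_t^*(x)\le y\}\quad(t\le T),\qquad \mathbf E_{T+1}=\mathbf B .$$

These sets are projections of compact semialgebraic sets, hence compact and semialgebraic. They are nonempty by Assumption 2.

Let $p=2n+m+2$. The *transition system* $\mathcal R_t$, in the variables $(s,u,s')\in[-1,1]^p$, is

$$\begin{aligned}&g_{t,j}(x,u)\ge0,\qquad \pm(x'-f_t(x,u))\ge0,\qquad y-l_t(x,u)-y'\ge0&&(t<T),\\&g_{T,j}(x)\ge0,\qquad y-H(x)\ge0&&(t=T).\end{aligned}$$

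The Bellman equation then reads

$$s\in\mathbf E_t\iff\mathcal R_t\text{ has a solution }(s,u,s')\text{ with }s'\in\mathbf E_{t+1}.\tag{2}$$

### 2.3. Value function approximation

The algorithm uses tolerances $\delta=\delta_0,\delta_1,\dots,\delta_{T+1}$ and a cut degree $M\ge2$. Put $\eta=2^{-M^2}$. We call these parameters *admissible* if $\delta\le1/2$, $\eta\le\delta_{T+1}$, and for every $t\le T$ we have $\delta_{t+1}\le\delta_t/2$ and the following two properties.

- **(A1)** If $(s,u,s')$ is an $\eta$-solution of $\mathcal R_t$ and $\operatorname{dist}(s',\mathbf E_{t+1})\le4\delta_{t+1}$, then $\operatorname{dist}(s,\mathbf E_t)\le\delta_t$.
- **(A2)** There is a polynomial $P_t^*$ of degree at most $M$, with $\|P_t^*\|\le1$, such that for $s\in\mathbf B$,
$$\operatorname{dist}(s,\mathbf E_t)\le\delta_t\Rightarrow P_t^*(s)\ge2\eta,\qquad \operatorname{dist}(s,\mathbf E_t)\ge2\delta_t\Rightarrow P_t^*(s)\le-2\eta .$$

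The polynomials $P_t^*$ appear only in the analysis.

**Lemma 1.** *There is a constant $K_0$, depending on the problem data, such that*

$$\delta_t=2^{-K^tN},\qquad M=K^{T+1}N$$

*are admissible for all integers $K\ge K_0$ and $N\ge1$.*

*Proof.* The inequalities between the tolerances hold for $K\ge2$. Fix $t\le T$.

Let $\mathrm{viol}(s,u,s')\ge0$ be the largest violation of an inequality of $\mathcal R_t$. By (2) and (F1),

$$\operatorname{dist}(s,\mathbf E_t)^a\le C\big(\mathrm{viol}(s,u,s')+\operatorname{dist}(s',\mathbf E_{t+1})\big)$$

on the cube. Under the hypotheses of (A1), the right side is at most $5C\delta_{t+1}=5C\delta_t^K$. This is at most $\delta_t^a$ once $2^{K-a}\ge5C$, which proves (A1).

By (F2), there are polynomials $h_{ij}(s,r)$, $1\le i,j\le J$, which we scale so that $\|h_{ij}\|\le1/2$, such that

$$\operatorname{dist}(s,\mathbf E_t)>r\iff h(s,r):=\max_i\min_jh_{ij}(s,r)>0 .$$

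On the compact set $\{(s,r)\in\mathbf B\times[0,1]:\operatorname{dist}(s,\mathbf E_t)\ge2r\}$, the function $\max(h,0)$ can vanish only where $r=0$. By (F1), there is an integer $b\ge1$ such that $h\ge2r^b$ on this set whenever $0<r\le1/2$.

Put $N_t=K^tN$, $L=bN_t$ and $\tilde h_{ij}=h_{ij}(\cdot,\delta_t)-2^{-L}$, so that $\|\tilde h_{ij}\|\le1$. Fix $R$ with $J9^{-R}\le1/4$, and set

$$\phi=\sum_i\prod_j\chi(\tilde h_{ij}).$$

If $\operatorname{dist}(s,\mathbf E_t)\le\delta_t$, then for every $i$ some $\tilde h_{ij}(s)$ is at most $-2^{-L}$. By (1), $\phi(s)\le1/4$. If $\operatorname{dist}(s,\mathbf E_t)\ge2\delta_t$, then for some $i$ all $\tilde h_{ij}(s)$ are at least $2^{-L}$, so $\phi(s)\ge3/4$.

The polynomial $(\tfrac12-\phi)\prod_{i,j}\omega(\tilde h_{ij})$ therefore has the signs required in (A2). Its degree is $O(N_t)$ and its norm is at most $2^{O(N_t)}$. By (1), its modulus on both sets is at least $2^{-O(N_t^2)}$. The implied constants do not depend on $K$ or $N$. Since $M\ge KN_t$, dividing this polynomial by its norm gives (A2) for all large $K$. ∎

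Knowing $\mathbf E_0$ to within $4\delta$ corresponds to the lower bounds

$$V^\delta(x)=\min\{y\in[-1,1]:\operatorname{dist}((x,y),\mathbf E_0)\le4\delta\},\qquad \rho^\delta=\int V^\delta\,d\nu_0 .$$

We call $\nu_0$ *regular* if it has a bounded Lebesgue density, or if it is concentrated on a compact semialgebraic set on which the restriction of $V_0^*$ is finite and continuous. Every finitely supported distribution is regular.

**Lemma 2.** *For every $\nu_0$, $\rho^\delta\uparrow\rho^*$ as $\delta\downarrow0$. If $\nu_0$ is regular, then $\rho^*-\rho^\delta\le C\delta^\gamma$ for some $C,\gamma>0$.*

*Proof.* Let $V_0^*(x)<\infty$. As $\delta$ decreases, $V^\delta(x)$ increases to a limit $y\le V_0^*(x)$ with $\operatorname{dist}((x,y),\mathbf E_0)=0$. Since $\mathbf E_0$ is closed, $y=V_0^*(x)$. Bounded convergence gives the first claim.

Suppose $V_0^*$ is finite and continuous on a compact semialgebraic set $\mathbf X$ carrying $\nu_0$. Apply (F1) on $\mathbf X\times[-1,1]$ to $\max(V_0^*(x)-y,0)$ and $\operatorname{dist}((x,y),\mathbf E_0)$. Taking $y=V^\delta(x)$ gives $V_0^*-V^\delta\le C\delta^\gamma$ on $\mathbf X$.

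Suppose instead that $\nu_0$ has a bounded density. Consider the points $(x,y)$ with $V^\delta(x)\le y<V_0^*(x)<\infty$. They lie outside $\mathbf E_0$. They are also within $4\delta$ of it, because $\mathbf E_0$ is closed under increasing $y$ up to $1$. Hence they lie within $4\delta$ of $\partial\mathbf E_0$, which is contained in the zero set of a nonzero polynomial. By (F4) they occupy volume $O(\delta)$, and Fubini's theorem gives $\rho^*-\rho^\delta=O(\delta)$. ∎

## 3. Moment DDP with implicit cuts

We first describe the stored data and two elementary operations. Sections 3.1 and 3.2 use these to define the two passes, and Section 3.3 states the algorithm.

Identify polynomials in $s$ of degree at most $M$ with their coefficient vectors in $\mathbb R^D$, where $D=\binom{M+n+1}{n+1}$. Each stage $t\le T$ stores:

- an ellipsoid $\mathcal P_t\subset\mathbb R^D$, whose centre $P_t$ is the current candidate cut;
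- a flag recording whether $P_t$ is *certified*;
- an outer approximation $\mathbf Y_t$ of $\mathbf E_t$.

Initially $\mathcal P_t$ is the Euclidean ball of radius $3$ about the constant polynomial $1$, this polynomial is certified, and $\mathbf Y_t=\mathbf B$. We keep $P_{T+1}=1$ certified throughout. Let $S_0$ bound the sizes of the systems $\mathcal R_t$, and put

$$U=\big\lceil2D(D+1)\ln(3\sqrt D/\eta)\big\rceil,\qquad S=S_0+2U.\tag{3}$$

Thus $M^2\le U=O(M^{2n+4})$, and $2^{-S}\le\eta$.

**Update$(t,s,\pm)$** replaces $\mathcal P_t$ by the smallest ellipsoid containing

$$\{P\in\mathcal P_t:\pm(P(s)-P_t(s))\ge0\},$$

and marks the new centre as uncertified.

**Search$(\mathcal G)$** first tests whether $\mathcal G$ is refuted at order $k$. If so, it returns "refuted". Otherwise it locates a point by bisection, as follows.

Let $I=4pS$ and $\iota=2^{-4S}/(I+1)$. For a box $\mathbf W$, let $\mathcal G_j(\mathbf W)$ consist of $\mathcal G$ and the $2p$ coordinate bounds of $\mathbf W$, all relaxed by $j\iota$. Start from $\mathbf W_0=[-1,1]^p$. For $j=1,\dots,I$, split $\mathbf W_{j-1}$ into halves $\mathbf W',\mathbf W''$, taking the coordinates cyclically. Set $\mathbf W_j=\mathbf W''$ if $\mathcal G_j(\mathbf W')$ is refuted at order $k$, and $\mathbf W_j=\mathbf W'$ otherwise. Return the centre of $\mathbf W_I$.

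### 3.1. The backward recursion

The backward recursion tries to prove that a candidate cut removes no point from which the next stage's approximation can be reached. The relevant system is

$$\mathcal B_t:\qquad\mathcal R_t(s,u,s'),\qquad -P_t(s)\ge0,\qquad P_{t+1}(s')\ge0 .$$

A solution shows that either $P_t$ removes too much or a later cut removes too little. A forward simulation, defined in Section 3.2, decides which cut to correct.

> **Backward.** While some candidate is uncertified, let $t$ be the latest such stage and call Search$(\mathcal B_t)$.
>
> 1. If the result is "refuted", certify $P_t$ and set $\mathbf Y_t\leftarrow\mathbf Y_t\cap\{P_t\ge0\}$.
> 2. If the result is a point $(s,u,s')$, call Forward$(t+1,s')$. If that call succeeds, perform Update$(t,s,+)$.

### 3.2. The forward simulation

Given $s\in\mathbf B$, the forward simulation looks for a transition from a nearby point $\tilde s$ to a point accepted by the next cut:

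$$\mathcal F_t(s):\qquad\mathcal R_t(\tilde s,u,s'),\qquad 2\delta_t\pm(\tilde s_i-s_i)\ge0\ \ \forall i,\qquad P_{t+1}(s')\ge0 .$$

> **Forward$(t,s)$.** If $t=T+1$, return success. Otherwise call Search$(\mathcal F_t(s))$.
>
> 1. If the result is "refuted", perform Update$(t,s,-)$ and return failure.
> 2. If the result is a point $(\tilde s,u,s')$, return the outcome of Forward$(t+1,s')$.

A failed simulation makes exactly one update. A successful one changes nothing.

### 3.3. The algorithm

The current lower bounds are

$$\underline V(x)=\min\{y:(x,y)\in\mathbf Y_0\},\qquad\theta_{LB}=\int\underline V\,d\nu_0 .$$

Evaluating $\underline V(x)$ is a univariate problem. The integral is not needed while the algorithm runs. We consider two rules for choosing trial states.

> **Algorithm 1.** Initialize as above, apply one of the following rules, and return $\underline V$.
>
> **Rule I (listed states).** Take states $x^1,\dots,x^Z$ with $V_0^*(x^z)<\infty$. For $z=1,\dots,Z$: while Forward$(0,(x^z,\underline V(x^z)))$ fails, call Backward.
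>
> **Rule II (all states).** While there are $t\le T$ and $s\in\mathbf B$ such that $P_t(s)\ge-\eta$ and $\mathcal F_t(s)$ has no solution, perform Update$(t,s,-)$ and call Backward.

An *iteration* is one call of Backward, together with the step that triggered it.

Rule I uses only SDPs, ellipsoid steps and univariate root finding. Rule II also needs to find a pair $(t,s)$. For each stage this is a quantified problem in $3n+m+3$ real variables, which takes $\mathrm{poly}(S)$ arithmetic operations (Basu et al., 2006, Chapters 13 and 14).

### 3.4. Extension to stochastic dynamics

Suppose the dynamics depend on a stage-wise independent disturbance with $J$ outcomes, of positive probabilities $\varpi_1,\dots,\varpi_J$. Give $\mathcal R_t$ one successor $s'_j$ per outcome, with the budget constraint $y\ge l_t+\sum_j\varpi_jy'_j$. Every condition on $s'$ in (2), (A1), $\mathcal B_t$ and $\mathcal F_t(s)$ is imposed on each $s'_j$. A simulation visits the successors in turn and stops at the first failure.

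The arguments in Sections 2.3 and 4 then apply with $p=(J+1)(n+1)+m$, and with expected cost in place of trajectory cost. The iteration bound is unchanged, but one simulation may now need $(T+1)J^T$ searches. We return to deterministic dynamics for the rest of the paper.

## 4. Convergence properties

Lemmas 3 and 4 show that Search is reliable at order $\mathrm{poly}(S)$. Lemma 5 shows that certified cuts are valid, and Lemma 6 describes a successful simulation. Lemma 7 bounds the number of updates at each stage. Theorem 1 combines these results.

**Lemma 3.** *A system on $[-1,1]^p$ that has size at most $S$ and no $2^{-S}$-solution is refuted at order $\mathrm{poly}(S)$.*

The proof is independent of the control problem and is given in the Appendix.

**Lemma 4.** *There is a constant $c=c(p)$ with the following property. If $\mathcal G$ has size at most $S$ and $k\ge S^c$, then Search$(\mathcal G)$ either refutes $\mathcal G$ or returns a $2^{-S}$-solution. It solves at most $4pS+1$ SDPs.*

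*Proof.* All tested systems have size at most $9pS$, and $\iota\ge2^{-9pS}$. By Lemma 3, we can choose $c$ so that every tested system which is not refuted has an $\iota$-solution.

Suppose $\mathcal G$ is not refuted. We claim that $\mathcal G_{j+1}(\mathbf W_j)$ has a solution for each $j$. This holds for $j=0$. At step $j\ge1$, if $\mathcal G_j(\mathbf W')$ is not refuted, then $\mathcal G_{j+1}(\mathbf W')$ has a solution. If it is refuted, any solution of $\mathcal G_j(\mathbf W_{j-1})$ must solve $\mathcal G_j(\mathbf W'')$. This proves the claim.

The box $\mathbf W_I$ has half-width $2^{-4S}$. Its centre is therefore within $2\cdot2^{-4S}$ of a $2^{-4S}$-solution of $\mathcal G$. Each member of $\mathcal G$ is $2^{2S}$-Lipschitz on the cube. The violation at the centre is thus at most $2^{-4S}+2\cdot2^{-2S}\le2^{-S}$. ∎

**Lemma 5.** *For any choice of parameters, every certified $P_t$ is positive on $\mathbf E_t$. Consequently $\mathbf E_t\subset\mathbf Y_t$, $\underline V\le V_0^*$ and $\theta_{LB}\le\rho^*$ at all times.*

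*Proof.* The claim holds initially. When $P_t$ is certified, $P_{t+1}$ is already certified, and by induction it is positive on $\mathbf E_{t+1}$. If some $s\in\mathbf E_t$ had $P_t(s)\le0$, then (2) would give a solution of $\mathcal B_t$. But $\mathcal B_t$ has been refuted. ∎

**Lemma 6.** *Let the parameters be admissible. Suppose Forward$(t,s)$ succeeds, and every point returned by its searches is an $\eta$-solution. Then $\operatorname{dist}(s,\mathbf E_t)\le4\delta_t$.*

*If moreover $t=0$ and $s=(x,y)$, the simulation produces a trajectory of cost at most $y+6\delta$. This trajectory violates the initial condition, the dynamics and the constraints by at most $3\delta$.*

*Proof.* The first claim is trivial for $t=T+1$. For $t\le T$, let $(\tilde s,u,s')$ be the point returned. By backward induction, $\operatorname{dist}(s',\mathbf E_{t+1})\le4\delta_{t+1}$. Then (A1) gives $\operatorname{dist}(\tilde s,\mathbf E_t)\le\delta_t$. Since $\tilde s$ is within $2\delta_t+\eta$ of $s$, the claim follows.

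For the second claim, put $s_0=s$ and write the returned points as $(\tilde s_t,u_t,s_{t+1})$. We use the trajectory $(\tilde x_t,u_t)$. Since $2\eta\le\delta_t$,

$$l_t(\tilde x_t,u_t)\le\tilde y_t-y_{t+1}+\eta\le y_t-y_{t+1}+3\delta_t,\qquad H(\tilde x_T)\le y_T+3\delta_T .$$

Summing, and using $\sum_t\delta_t\le2\delta$, bounds the cost. The constraints are violated by at most $\eta$, the initial condition by at most $2\delta+\eta$, and the dynamics by at most $2\delta_{t+1}+2\eta$. ∎

The next lemma is the main step. The algorithm does not know the sets $\mathbf E_t$, and it classifies points using later cuts that may still be very inaccurate. Nevertheless, every update is consistent with the fixed polynomial $P_t^*$. No stage has to restart when a later cut changes, so the update counts add across stages instead of multiplying.

**Lemma 7.** *Let the parameters be admissible and let $k\ge S^c$. Under either rule, each stage is updated at most $U$ times, and every point returned by Search is an $\eta$-solution.*

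*Proof.* We prove, by induction over the updates, that

$$\mathcal N_t:=\{P\in\mathbb R^D:\|P-P_t^*\|\le\eta\}\subset\mathcal P_t\qquad\text{for all }t\le T.\tag{4}$$

This holds initially, because $\|P_t^*-1\|+\eta\le3$.

Suppose (4) holds at some moment, and stage $t$ has been updated $j$ times. The set $\mathcal N_t$ contains a Euclidean ball of radius $\eta/\sqrt D$. By (F5),

$$(\eta/\sqrt D)^D\le3^De^{-j/(2D+2)},$$

so $j\le U$. Also by (F5), the centre $P_t$ has Euclidean norm at most $3\cdot2^j$. Hence $\|P_t\|\le3\sqrt D\,2^U\le2^{2U}$. Until the next update, all systems passed to Search therefore have size at most $S$, and Lemma 4 shows that all returned points are $\eta$-solutions.

It follows that whenever Forward$(t,s)$ is called in this period, $P_t(s)\ge-\eta$ and all later cuts are certified. For a call made directly by Rule I, this holds because all cuts are certified and $s\in\mathbf Y_0\subset\{P_0\ge0\}$. For any other call, it follows from the last inequality in the preceding search and from the choice of stage in Backward.

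We now show that the next update preserves (4).

*Case 1: Update$(t,s,-)$.* Under either rule, $\mathcal F_t(s)$ has no solution, $P_t(s)\ge-\eta$, and $P_{t+1}$ is certified. If some $\tilde s\in\mathbf E_t$ were within $2\delta_t$ of $s$, then (2) and Lemma 5 would give a solution of $\mathcal F_t(s)$. Thus $\operatorname{dist}(s,\mathbf E_t)>2\delta_t$. By (A2), every $P\in\mathcal N_t$ satisfies

$$P(s)\le P_t^*(s)+\eta\le-\eta\le P_t(s).$$

*Case 2: Update$(t,s,+)$.* Here $(s,u,s')$ is an $\eta$-solution of $\mathcal B_t$, and Forward$(t+1,s')$ has succeeded. Lemma 6 gives $\operatorname{dist}(s',\mathbf E_{t+1})\le4\delta_{t+1}$, so (A1) gives $\operatorname{dist}(s,\mathbf E_t)\le\delta_t$. By (A2), every $P\in\mathcal N_t$ satisfies

$$P(s)\ge P_t^*(s)-\eta\ge\eta\ge P_t(s).$$

In both cases $\mathcal N_t$ lies in the retained half of $\mathcal P_t$. This completes the induction. ∎

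We can now state the main result. Implied constants depend on the problem data and on $K$, and in part (d) also on $\nu_0$. They do not depend on $\delta$, $\epsilon$ or $Z$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any horizon $T$. Fix an integer $K\ge K_0$, let $\delta=2^{-N}$, and run Algorithm 1 with the parameters of Lemma 1 at any order $k\ge S^c$. The cuts then have degree $O(\log(1/\delta))$, and*

$$U,\ S=O\big(\log^{2n+4}(1/\delta)\big).$$

*Moreover:*

**(a)** *The algorithm stops after at most $(T+1)U$ iterations. It solves $O(U(U+Z))$ SDPs, each a relaxation in $2n+m+2$ variables. Here $Z=0$ under Rule II.*

**(b)** *Use Rule II with any $\nu_0$, or Rule I with the support of a finitely supported $\nu_0$ as its list. On termination,*

$$\rho^\delta\le\theta_{LB}\le\rho^*,\qquad\rho_{UB}-\theta_{LB}\le6\delta,$$

*where $\rho_{UB}$ is the $\nu_0$-average cost of the successful simulations, whose trajectories are feasible to within $3\delta$. In particular, $\theta_{LB}\to\rho^*$ as $\delta\to0$.*

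**(c)** *Use Rule I with $Z$ independent samples from any $\nu_0$. Then $\theta_{LB}\le\rho^*$ and*

$$\mathbb E\,\theta_{LB}\ge\rho^\delta-2(T+1)U/Z .$$

**(d)** *Let $\nu_0$ be regular and $0<\epsilon\le1/2$. In the setting of (b), a suitable $N=O(\log(1/\epsilon))$ gives $\rho^*-\epsilon\le\theta_{LB}\le\rho^*$ after*

$$O\big(\log^{2n+4}(1/\epsilon)\big)\ \text{iterations, at order}\quad k=O\big(\log^{(2n+4)c}(1/\epsilon)\big).$$

*Thus the error attainable at order $k$ is at most $C\exp(-k^\kappa/C)$, where $\kappa=1/((2n+4)c)$ depends only on $n$ and $m$. In the setting of (c), the same iteration count and order give expected error at most $\epsilon$, using $Z=O(\epsilon^{-1}\log^{2n+4}(1/\epsilon))$ samples.*

*Proof.* Lemma 1 gives $M=O(N)$, and (3) gives the bounds on $U$ and $S$.

(a) By Lemma 7 there are at most $(T+1)U$ updates in total. Each pass through the loop of Backward either makes one update or certifies one candidate, and there are no more certifications than updates. Hence Backward always terminates. Each iteration begins with an update, which gives the iteration bound.

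A certification uses one search, and each update is reached through at most $T+1$ searches. The only other searches belong to the $Z$ successful simulations called directly by Rule I. The total is at most $(T+2)((T+1)U+Z)$ searches, each of which solves at most $4pS+1$ SDPs.

(b) Under Rule I, the simulation from each listed state eventually succeeds. Under Rule II, on termination $\mathcal F_t(s)$ has a solution whenever $P_t(s)\ge-\eta$. Such a system cannot be refuted, so Search returns an $\eta$-solution, whose successor satisfies $P_{t+1}(s')\ge-\eta$. The simulation from $(x,\underline V(x))$ therefore succeeds for every $x$ with $V_0^*(x)<\infty$.

By Lemma 6, success implies that $\underline V(x)\ge V^\delta(x)$ and that the simulated cost is at most $\underline V(x)+6\delta$. Both inequalities persist, since $\underline V$ never decreases. Integrating them, and applying Lemmas 2 and 5, proves (b).

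(c) Let $\mathbf A_z$ be the set of feasible initial states at which $\underline V<V^\delta$ after $z$ samples have been processed. These sets decrease with $z$. If $x^z\in\mathbf A_{z-1}$, then by Lemma 6 the first simulation from $x^z$ fails, which causes an iteration. Since $x^z$ is independent of the earlier samples,

$$Z\,\mathbb E\,\nu_0(\mathbf A_Z)\le\sum_{z=1}^Z\mathbb P(x^z\in\mathbf A_{z-1})\le(T+1)U .$$

On $\mathbf A_Z$ we have $V^\delta-\underline V\le2$, and at other feasible states $V^\delta-\underline V\le0$. Together with Lemma 5, this proves (c).

(d) By Lemma 2, some $N=O(\log(1/\epsilon))$ gives $\rho^*-\rho^\delta\le\epsilon/2$. Apply (a)–(c), taking $Z=\lceil4(T+1)U/\epsilon\rceil$ in the sampled case. For the rate in $k$, take the largest $N$ with $S^c\le k$. For large $k$, this $N$ is at least a constant times $k^\kappa$. ∎

We add three remarks. Firstly, $K_0$ need not be known. The choice $K=1+\lceil\log_2N\rceil$ is admissible for all large $N$ and eventually gives $M\le N^2$, so the iteration count and order remain polylogarithmic. By Lemma 5, the lower bounds are valid for any parameters.

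Secondly, the iteration bound uses Search only through its ability to prove infeasibility or return an $\eta$-solution. It therefore also holds with a global solver in place of the SDPs, which is the type of oracle used by Zhang and Sun (2022).

Thirdly, any other valid polynomial cuts may be added to $\mathbf Y_0$ without affecting the proof. Adding those of the original Moment DDP algorithm makes $\theta_{LB}$ at least as large as that algorithm's lower bound.

## 5. Examples

### 5.1. Limitations of explicit cuts

Take $T=2$, a scalar state in $[-1,1]$, inputs $(u_1,u_2)\in[-1,1]^2$, initial state $0$, and $H=0$. At stage $0$, impose $-u_2\le u_1\le u_2$ and let $l_0=u_2$, $f_0=u_1$. At stage $1$, let $l_1=xu_1$ and $f_1=0$. Then $V_1^*(x)=-|x|$ and $\rho^*=0$.

**Proposition 1.** *There is a constant $c_1>0$ such that, on this problem, the original Moment DDP algorithm has $\theta_{LB}\le\rho^*-c_1/k$ at every order $k$ and every iteration.*

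*Proof.* Its first-stage backward program returns a polynomial of degree at most $2k$ in the state and the time index. Let $W(x)$ be the restriction of this polynomial to time $1$. The constraints of that program force $W$ below the maximum of the second-stage cuts, so $W(x)\le-|x|$ on $[-1,1]$. They also force $\theta_{LB}\le l_0+W(f_0)$ for all feasible inputs. Taking $(u_1,u_2)=(x,|x|)$ gives

$$\theta_{LB}\le|x|+W(x)\le0\qquad\text{on }[-1,1].$$

Thus $-W$ approximates $|x|$ uniformly to within $|\theta_{LB}|$. By Bernstein (1914), the best such error in degree $2k$ is at least $c_1/k$. ∎

The cuts used in earlier complexity results cannot achieve a polylogarithmic count either. Affine cuts, and conjugacy cuts with a convex penalty, are concave. Let $V_0^*(x)=\|x\|_2^2$, with $\nu_0$ uniform on the cube. If a concave minorant is within $2\epsilon$ of $V_0^*$ at both $x$ and $x'$, evaluation at their midpoint gives $\|x-x'\|_2^2\le8\epsilon$. A mean error of at most $\epsilon$ requires accuracy $2\epsilon$ on half of the cube. It therefore requires $\Omega(\epsilon^{-n/2})$ concave cuts.

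### 5.2. A lower bound for implicit cuts

Take $T=1$, initial state $0$, $f_0=0$, $H=0$ and $l_0=u_1u_2$. The constraints are $1-x^2\ge0$, $u_i\ge0$ and $1-u_i^2\ge0$. Again $\rho^*=0$.

**Proposition 2.** *On this problem, Algorithm 1 at order $k$ has $\theta_{LB}\le\rho^*-10^{-8k}$, whatever its other parameters.*

*Proof.* Let $\epsilon=10^{-8k}$, and suppose a certified cut has $P_0(0,-\epsilon)\le0$. Substitute $s=(0,-\epsilon)$ and $s'=(0,0)\in\mathbf E_1$ into its certificate. This refutes, at order $k$, the system

$$u_1\ge0,\qquad u_2\ge0,\qquad-\epsilon-u_1u_2\ge0 .$$

We show that the moment relaxation of this system is feasible. Define a linear functional by

$$\mathcal L(u_1^iu_2^j)=(-1)^{ij}\,10^{\,i^2+j^2-4k(i+j)} .$$

For $g\in\{1,u_1,u_2,u_1^2,u_2^2,-u_1u_2\}$, the matrix $[\mathcal L(gu^{\alpha+\beta})]_{\alpha,\beta}$ has a positive diagonal part $D_g$. The modulus of its $(\alpha,\beta)$ entry is $10^{-\|\alpha-\beta\|_2^2}$ times the geometric mean of the two corresponding diagonal entries. Since $\sum_{0\ne\gamma\in\mathbb Z^2}10^{-\|\gamma\|_2^2}<1/2$, the matrix lies between $\frac12D_g$ and $\frac32D_g$ in the semidefinite order.

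On indices of degree at most $k-1$, we have $D_{u_i^2}\preceq10^{-4}D_1$ and $D_{-u_1u_2}\succeq100\epsilon D_1$. Hence the moment matrix and all localizing matrices are positive semidefinite. As $\mathcal L(1)=1$, no refutation exists. It follows that $(0,-\epsilon)\in\mathbf Y_0$ at all times. ∎

The polylogarithmic order in Theorem 1 is therefore necessary for this algorithm, up to the value of the exponent.

## 6. Conclusion and Future Work

With cuts that are polynomial in both the state and the cost-to-go, a stage-wise SOS method approaches the true optimal cost with an iteration count and a relaxation order polylogarithmic in the accuracy. This holds for any horizon and allows discontinuous value functions.

The result is theoretical, and we have not tested the method numerically. The exponent $c$ produced by our proof is large, and reducing it is the most immediate open question. Bounds polynomial in both $T$ and $\log(1/\epsilon)$ should not be expected in general, because the scalar problem $x_{t+1}=x_t+a_tu_t$, $u_t^2=1$, $H=x^2$ encodes PARTITION. Continuously distributed disturbances also remain open, since their value functions need not be semialgebraic.

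## Appendix: Proof of Lemma 3

We eliminate one variable at a time within the quadratic module. A positive univariate polynomial is a sum of two squares, but the squares depend on its roots. Lemmas 8–10 approximate this dependence by rational functions of small size. Identifying a root by the values of the derivatives there is a quantitative, complex form of Thom encoding (Coste and Roy, 1988).

Write the variables as $(z,w)\in\mathbb R^q\times\mathbb R$, and let $\mathbf Z=[-1,1]^q$. Derivatives are taken in $w$. Suppose $F(z,w)$ is monic of degree $d$ in $w$ and has size at most $S$. For $z\in\mathbf Z$, its roots $\lambda_1,\dots,\lambda_d$, listed with multiplicity, have modulus at most $2^S$.

If $W(z,w,\xi)$ also has size at most $S$, and $\Gamma(z)$ is the companion matrix of $F$, then

$$\prod_{l=1}^dW(z,\lambda_l,\xi)=\det W(z,\Gamma(z),\xi).\tag{5}$$

The entries of the matrix on the right have degree at most $S+S^2$ and norm at most $2^S(d2^S)^S$. Hence (5) is a polynomial in $(z,\xi)$ of size $\mathrm{poly}(S)$.

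**Lemma 8.** *Let $\lambda,\lambda'$ be roots of a monic $F\in\mathbb C[w]$ of degree $d\ge2$, and let $0<\varsigma\le1$. If*

$$|F^{(i)}(\lambda')-F^{(i)}(\lambda)|\le\tfrac15\big(|F^{(i)}(\lambda)|+\varsigma^d\big)\qquad(1\le i<d),$$

*then $|\lambda'-\lambda|\le\varsigma$.*

*Proof.* The hypothesis also holds for $i=0$. Suppose $h=\lambda'-\lambda\ne0$, and put $a_i=F^{(i)}(\lambda)h^i$. Choose $j$ to maximize $2^j|a_j|$. Since $a_0=0\ne a_d$, we have $1\le j\le d$. Taylor's formula gives

$$h^{j-1}\big(F^{(j-1)}(\lambda')-F^{(j-1)}(\lambda)\big)=\sum_{l\ge1}a_{j-1+l}/l!\,.$$

The right side has modulus at least $|a_j|(1-\sum_{l\ge2}2^{1-l}/l!)\ge\frac23|a_j|$. Since $|a_{j-1}|\le2|a_j|$, the left side has modulus at most $\frac15(2|a_j|+\varsigma^d|h|^{j-1})$. Thus $|a_j|\le\varsigma^d|h|^{j-1}$.

On the other hand, $|h|^d\le|a_d|\le|a_j|$. Therefore $|h|^{d-j+1}\le\varsigma^d\le\varsigma^{d-j+1}$. ∎

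**Lemma 9.** *Let $F\in\mathbb R[z,w]$ have size at most $S$ and be monic of degree $d\ge2$ in $w$. There is a list of $\mathrm{poly}(S)$ pairs $\alpha,\beta\in\mathbb R[z]$, of size $\mathrm{poly}(S)$ and with $\beta\ge2^{-\mathrm{poly}(S)}$ everywhere, with the following property. For each $z\in\mathbf Z$ and each root $\lambda$ of $F(z,\cdot)$, some pair satisfies*

$$|\operatorname{Re}\lambda-\alpha(z)/\beta(z)|\le2^{-S}.$$

*Proof.* Put $\varsigma=2^{-S}/(16d)$. Call $\zeta=(F^{(i)}(z,\lambda))_{1\le i<d}$ the *profile* of the root $\lambda$ at $z\in\mathbf Z$. Its entries have modulus at most $2^{\mathrm{poly}(S)}$.

*Step 1: a short list of profiles.* Take the grid $\pm\varsigma^d(1.001^j-1)$, $j=0,1,\dots$, continued until it passes this bound. It has $\mathrm{poly}(S)$ points. Two reals $\tau,\tau'$ in the same grid interval satisfy $|\tau-\tau'|\le(|\tau|+\varsigma^d)/1000$.

Compare the real and imaginary parts of every $F^{(i)}(z,\lambda)$ with every grid point. These comparisons are the signs of $\mathrm{poly}(S)$ polynomials, of degree at most $S$, in the $q+2$ real variables $(z,\operatorname{Re}\lambda,\operatorname{Im}\lambda)$. By (F3), only $\mathrm{poly}(S)$ sign vectors occur.

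Select one profile for each sign vector that occurs at a root. For every profile $\zeta$, there is then a selected profile $\hat\zeta$ with

$$|\zeta_i-\hat\zeta_i|\le r_i/100\quad\text{for all }i,\qquad\text{where } r_i:=|\hat\zeta_i|+\varsigma^d.\tag{6}$$

*Step 2: the pairs.* Let $b=2^{1/d^2}$. Choose an integer $R=\mathrm{poly}(S)$ such that $\vartheta=b^{-R}$ satisfies $4d^22^{S+1}\vartheta\le\varsigma$. For each selected $\hat\zeta$ and each radius $\varrho\in\{b^{2j+1}/50:0\le j<d^2\}$, define

$$W(z,w)=\prod_{i=1}^{d-1}\Big[1+\Big(\frac{F^{(i)}(z,w)-\hat\zeta_i}{\varrho\,r_i}\Big)^R\Big].$$

Let $\Phi(z)$ and $\Psi(z)$ be the coefficients of $\xi$ in $\prod_l(W(z,\lambda_l)+\xi\lambda_l)$ and $\prod_l(W(z,\lambda_l)+\xi)$, respectively. By (5), they are complex polynomials of size $\mathrm{poly}(S)$. Add to the list the pair

$$\alpha=\operatorname{Re}(\Phi\overline\Psi),\qquad\beta=|\Psi|^2+2^{-2d^2-2S-2}.$$

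*Step 3: accuracy.* Fix $z\in\mathbf Z$ and a root $\lambda$ with profile $\zeta$. Choose $\hat\zeta$ as in (6). The $d^2$ intervals $(\varrho/b,\varrho b)$ are disjoint and lie in $(0.02,0.08)$. One of them therefore avoids all $d(d-1)$ numbers $|F^{(i)}(z,\lambda_l)-\hat\zeta_i|/r_i$. Use the corresponding $\varrho$.

At every root, each fraction in the definition of $W$ now has modulus at most $1/b$ or at least $b$. Each bracket thus has modulus at least $1/2$. Its reciprocal is within $2\vartheta$ of $1$ in the first case, and within $2\vartheta$ of $0$ in the second.

Call a root *inner* if all its fractions have modulus at most $1/b$. The weight $\mu_l=1/W(z,\lambda_l)$ is within $4d\vartheta$ of $1$ for an inner root, and within $4d\vartheta$ of $0$ for any other root. By (6), $\lambda$ is inner. Every inner root satisfies

$$|F^{(i)}(z,\lambda_l)-\zeta_i|\le0.09\,r_i\le\tfrac15(|\zeta_i|+\varsigma^d),$$

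so it lies within $\varsigma$ of $\lambda$ by Lemma 8. It follows that

$$\Big|\sum_l\mu_l\Big|\ge\tfrac12,\qquad\Big|\sum_l(\lambda_l-\lambda)\mu_l\Big|\le d\varsigma+4d^22^{S+1}\vartheta\le2d\varsigma .$$

Now $\Psi=(\sum_l\mu_l)\prod_lW(z,\lambda_l)$ and $\Phi/\Psi=\sum_l\lambda_l\mu_l/\sum_l\mu_l$. Hence $|\Psi|\ge2^{-d^2}$ and $|\Phi/\Psi-\lambda|\le4d\varsigma=2^{-S-2}$. Finally,

$$|\alpha/\beta-\operatorname{Re}(\Phi/\Psi)|\le2^{S+1}\cdot2^{-2S-2}=2^{-S-1}.$$

Adding the two errors proves the lemma. ∎

**Lemma 10.** *Let $F$ be as in Lemma 9, with $F\ge1$ on $\mathbf Z\times\mathbb R$. There are SOS polynomials $\Delta(z)$ and $\sigma(z,w)$ of size $\mathrm{poly}(S)$ such that $\Delta F-\sigma=\sum_{j=0}^{2d}e_j(z)w^j$, where on $\mathbf Z$,*

$$\Delta\ge2^{-\mathrm{poly}(S)},\qquad\sum_j|e_j|\le\frac{\Delta}{2d+1}.$$

*Proof.* For $z\in\mathbf Z$, each root $\lambda$ satisfies

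$$1\le F(z,\operatorname{Re}\lambda)\le|\operatorname{Im}\lambda|\,2^{(S+1)(d-1)} .$$

Thus $2^{-J}\le|\operatorname{Im}\lambda|\le2^J$ with $J=S^2$. Apply Lemma 9 with $J$ in place of $S$. For an integer $R\ge S+2$ to be chosen, define

$$\Lambda_\pm(z,w)=\prod_{(\alpha,\beta)}\ \prod_{j=-J}^{J}\big(\beta w-\alpha\pm\mathrm i\,2^j\beta\big)^{2R}.$$

Let $\lambda$ be a root with $\operatorname{Im}\lambda>0$. At $w=\lambda$, each linear factor of $\Lambda_-$ has modulus at most that of the corresponding factor of $\Lambda_+$. The latter is at least $2^{-J}\beta$.

Choose $j\in[-J,J]$ with $2^j\le\operatorname{Im}\lambda\le2^{j+1}$, and a pair with $|\operatorname{Re}\lambda-\alpha/\beta|\le2^{-J}$. For this factor, the squared ratio of the two moduli is at most $1/2$. Therefore

$$|\Lambda_-(z,\lambda)|\le2^{-R}|\Lambda_+(z,\lambda)|,\qquad|\Lambda_+(z,\lambda)|\ge2^{-R\,\mathrm{poly}(S)}.\tag{7}$$

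For roots in the lower half-plane, conjugation exchanges the roles of $\Lambda_+$ and $\Lambda_-$.

By (5), the following are polynomials of size $\mathrm{poly}(S+R)$:

$$\Phi(z,w)=\prod_l\big[\Lambda_+(z,\lambda_l)(w-\lambda_l)+\Lambda_-(z,\lambda_l)\big],\qquad\Psi(z)=\prod_l\big[\Lambda_+(z,\lambda_l)+\Lambda_-(z,\lambda_l)\big].$$

Put $\Delta=|\Psi|^2$ and $\sigma=|\Phi|^2$. For real arguments, each is a sum of two squares of real polynomials. By (7), $\Delta\ge2^{-R\,\mathrm{poly}(S)}$ on $\mathbf Z$.

Fix $z\in\mathbf Z$, and regard $\Phi/\Psi$ as a product of $d$ polynomials in $w$. By (7), its $l$-th factor is within $2^{S+2-R}$ in norm of $w-\lambda_l$ if $\operatorname{Im}\lambda_l>0$, and of $1$ otherwise. All these polynomials have norm at most $2^{S+2}$.

The product of the limiting factors and their conjugates is $F(z,\cdot)$. Replacing the $2d$ factors of $\sigma/\Delta$ one at a time gives

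$$\|F(z,\cdot)-\sigma(z,\cdot)/\Delta(z)\|\le2d\,2^{2d(S+2)-R}.$$

This is at most $1/(2d+1)$ for a suitable $R=\mathrm{poly}(S)$. ∎

*Proof of Lemma 3.* We use induction on $p$. If $p=0$, some member of the system is a negative constant, and the claim is immediate.

Let $p=q+1$. Write $\mathrm Q$ for $\mathrm Q_k(\mathcal G)$ at an order $k=\mathrm{poly}(S)$, which may increase from step to step.

*Step 1: merge the constraints.* Add $1-w^2$, which lies in $\mathrm Q$, to the system. On $\mathbf Z\times[-2,2]$, each member has modulus at most $2^{2S}$ and $w$-derivative of modulus at most $2^{3S}$.

If $|w|\le1+2^{-4S-1}$, comparison with the nearest point of the cube shows that some member is at most $-2^{-S-1}$. Otherwise $1-w^2\le-2^{-4S-1}$. Dividing all members by $2^{2S}$, we obtain at most $S+1$ polynomials $g_i\in\mathrm Q$ with

$$|g_i|\le1,\qquad\min_ig_i\le-2^{-7S}\qquad\text{on }\mathbf Z\times[-2,2].$$

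Use (1) with $L=R=9S$. Then $\tau\chi(-\tau)\le2^{-9S}$ for $|\tau|\le1$, and $\tau\chi(-\tau)\le\tau/2$ for $\tau\le0$. On $\mathbf Z\times[-2,2]$ this gives

$$\sum_ig_i\chi(-g_i)\le-2^{-7S-1}+S2^{-9S}\le-2^{-7S-2}.$$

Clearing denominators produces the polynomial $\sum_ig_i\,\pi(-g_i)\prod_{j\ne i}\omega(g_j)$, which lies in $\mathrm Q$. By (1), it is at most $-2^{-\mathrm{poly}(S)}$ on the same set. After scaling, we have $h\in\mathrm Q$ of size at most $S_1=\mathrm{poly}(S)$, with $h\le-3$ on $\mathbf Z\times[-2,2]$.

*Step 2: make the polynomial monic.* Put $d=2S_1+4$ and $F=w^d-2-h$. For $z\in\mathbf Z$ and $|w|\le2$, clearly $F\ge1$. For $|w|\ge2$, we have $|h|\le|w|^{2S_1}$, and again $F\ge1$. So Lemma 10 applies to $F$. Since $1-w^{2j}=(1-w^2)\sum_{i<j}w^{2i}$, we also have

$$-1-F=h+(1-w^d)\in\mathrm Q .$$

*Step 3: eliminate $w$.* Take $\Delta$, $\sigma$ and $e=\sum_je_jw^j=\Delta F-\sigma$ from Lemma 10. The following identities show, in turn, that their left sides lie in $\mathrm Q$:

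$$\begin{aligned}-\Delta-e&=\Delta(-1-F)+\sigma,\\ e^2-\Delta^2&=2\Delta(-\Delta-e)+(\Delta+e)^2,\\(2d+1)\sum_je_j^2-e^2&=\sum_{i<j}(e_iw^i-e_jw^j)^2+(2d+1)\sum_je_j^2(1-w^{2j}).\end{aligned}$$

Adding the last two gives

$$\tilde g(z):=(2d+1)\sum_je_j(z)^2-\Delta(z)^2\in\mathrm Q .$$

This polynomial does not involve $w$ and has size $\mathrm{poly}(S)$. By Lemma 10, $\tilde g\le-\Delta^2/2\le-2^{-\mathrm{poly}(S)}$ on $\mathbf Z$. By the induction hypothesis, the system $\tilde g\ge0$ on $\mathbf Z$ is refuted at order $\mathrm{poly}(S)$. Substituting the representation of $\tilde g$ into that refutation gives $-1\in\mathrm Q$. ∎
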